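# Disaster road clearance with binary supplies, binary demands and a common deadline: a short proof of NP-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

After a disaster, blocked roads have to be reopened early enough for relief goods to reach those who need them. Briskorn, Kimms and Olschok modeled this task as the Basic Simultaneous Road Clearance and Distribution Problem. By a reduction from 3-PARTITION, they showed that deciding feasibility is strongly NP-complete even for binary supplies, binary demand amounts and a common deadline. This note gives a simpler proof by a direct reduction from VERTEX COVER. The construction subdivides the edges of a graph and adds one path, and its analysis concerns a single connected component. A small modification shows that the result still holds on planar bipartite road networks of maximum degree four.

**Keywords** Humanitarian logistics · Disaster road clearance · Computational complexity · Vertex cover · Point-to-point connection

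## 1 Introduction

When debris cuts settlements off from stocks of relief goods, the choice of roads to reopen determines which deliveries can be made on time. The Basic Simultaneous Road Clearance and Distribution Problem (BSRCDP) of Briskorn et al. (2020) captures this dependence. One road is cleared per period, goods move freely along cleared roads, and every demand has a strict deadline. Theorem 1 of that paper states that deciding feasibility is strongly NP-complete, even when all supplies and demand amounts are binary and all deadlines coincide.

We give a simpler proof of this theorem. The idea is to line up all demands along a dead-end road. To serve its last location, the whole road must be cleared. All demands then lie in one connected component, which has to collect every unit of supply. If the supplies sit on the edges of a graph, collecting them amounts to choosing a vertex cover.

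The original proof encodes the integers of a 3-PARTITION instance by groups of nodes, accounts for every cleared edge, and reads a partition off the resulting family of components. It relies on the strong NP-completeness of 3-PARTITION. The proof below encodes no integers as groups of nodes, produces an instance of linear size, and inspects only one component. Its sole external ingredient is the NP-completeness of VERTEX COVER.

Section 2 discusses earlier work and the origin of the ideas we use. Section 3 contains the problem definition, the proof, and an extension to planar networks. Section 4 concludes.

## 2 Literature overview

Besides their proof from 3-PARTITION, Briskorn et al. (2020) sketch a reduction from the Steiner tree problem. It is short, but it places the entire supply at one node and so does not cover binary supplies. A large charge at one root is also used by Hajiaghayi et al. (2011), who express the $k$-Steiner tree problem as an unbalanced point-to-point connection problem. Nutov and Vaknin (2025, Theorem 9) likewise use a single large supplier in a reduction from set cover to a version with node costs.

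With binary amounts, a common deadline and equal total supply and demand, BSRCDP is the unit-cost case of the point-to-point connection problem with nonfixed destinations. Li et al. (1992) proved that problem, with edge costs, to be strongly NP-hard. Their result is thus a close predecessor of the theorem. We do not use it. We have not been able to consult its proof, so our comparison is with the proof of Briskorn et al., the only one of the exact statement known to us.

Both ingredients of our construction have precedents. Joining a root to all sets, and each set to its elements, is the pattern of the reduction to the Steiner tree problem in Karp (1972). Its vertex cover form is folklore. Replacing a large amount by many unit nodes is done with pendant nodes in the proof of Briskorn et al. Pendant paths and edges also serve to balance colors in hardness proofs for balanced connected subgraphs (Bhore et al. 2022; Ardra et al. 2024). Our contribution is to combine these ingredients so that the correctness proof takes only a few lines.

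## 3 Problem description and complexity results

BSRCDP is defined in Sect. 3.1 and the main theorem is proved in Sect. 3.2. The planar extension in Sect. 3.3 is not needed for that proof.

### 3.1 Problem definition

Let $G_0=(C_0,E_0^B)$ be an undirected graph whose edges represent blocked roads. Each node $c\in C_0$ has a supply $s_c\ge 0$ and a possibly empty list of demands. Each demand has a positive amount and a deadline in $\mathbb N$. Amounts and supplies are rational, and $T$ denotes the largest deadline.

A solution is a sequence $\omega$ of at most $T$ distinct edges, cleared one per period. Let $F_t$ be the set of its first $t$ edges, or of all its edges if it has fewer than $t$.

**BSRCDP:** Is there a solution such that, for every $t=1,\dots,T$, each connected component of $(C_0,F_t)$ has total supply at least the total amount of its demands with deadline at most $t$?

As in Sect. 3.2.2 of Briskorn et al. (2020), the condition applies through period $T$ even if clearance ends earlier. The problem belongs to NP, because it suffices to check the condition in the periods in which an edge is cleared and in period $T$.

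If all deadlines equal $T$, nothing is due before period $T$ and the order of clearance is irrelevant. The question is then whether there is a *feasible set*, that is, a set $F$ of at most $T$ edges such that every component of $(C_0,F)$ has at least as much supply as demand.

### 3.2 Complexity result

We reduce from the following problem, which is NP-complete (Karp 1972).

**VERTEX COVER:** Given a graph $H=(V,E)$ and a positive integer $k\le |V|$, is there a set $X\subseteq V$ with $|X|\le k$ that contains an endpoint of every edge?

**Theorem 1** (Briskorn et al. 2020) *BSRCDP is strongly NP-complete, and remains so when all supplies and demand amounts lie in $\{0,1\}$ and all deadlines are equal.*

*Proof* Let $(H,k)$ be an instance of VERTEX COVER with $m=|E|\ge 1$. The node set of $G_0$ is $V\cup E\cup P$, where $P=\{p_1,\dots,p_m\}$ consists of new nodes.

- Each node $e\in E$ has supply one and is joined to its two endpoints in $V$.
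- The nodes $p_1,\dots,p_m$ form a path in this order, and each has a demand of one.
- Node $p_1$ is joined to every node of $V$.

There are no other supplies or demands. The common deadline is $T=2m+k-1$. The construction takes polynomial time and no number in it exceeds $|C_0|$. It therefore suffices to show that a feasible set exists if and only if $H$ has a vertex cover of size at most $k$.

Let $F$ be a feasible set, and let $K$ be the component of $(C_0,F)$ containing $p_m$. Since $K$ has a demand, it contains a node of $E$. Every path from $p_m$ to $E$ passes through all of $P$, so $P\subseteq K$. Hence $K$ has demand $m$, which forces $E\subseteq K$. As $K$ is connected by at most $T$ edges, it has at most $T+1=2m+k$ nodes. Thus $X=K\cap V$ has at most $k$ elements. Each $e\in E$ has a neighbor in $K$, and its only neighbors are its endpoints. So $X$ is a vertex cover.

Conversely, let $X$ be a vertex cover with $|X|\le k$. Then $P\cup X\cup E$ induces a connected subgraph with at most $2m+k$ nodes. A spanning tree of this subgraph has at most $T$ edges and contains all $m$ units of supply and all $m$ units of demand. Its edges form a feasible set. □

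The constructed graph is connected and total supply equals total demand. The instances therefore also meet the modeling assumptions in Sects. 3.1 and 4 of Briskorn et al. (2020).

### 3.3 Planar road networks

Road networks tend to be planar and to have small degrees. Neither the construction above nor the one from 3-PARTITION has these properties in general. They are obtained by attaching the path elsewhere and starting from the following problem, which is NP-complete (Garey and Johnson 1977).

**PLANAR CONNECTED VERTEX COVER:** Given a planar graph $H=(V,E)$ of maximum degree at most four and a positive integer $k\le|V|$, does $H$ have a vertex cover $X$ with $|X|\le k$ that induces a connected subgraph?

**Theorem 2** *BSRCDP is strongly NP-complete when all supplies and demand amounts lie in $\{0,1\}$, all deadlines are equal, and $G_0$ is connected, planar, bipartite and of maximum degree at most four.*

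*Proof* Instances with fewer than two edges are trivial, so let $m=|E|\ge2$. We delete isolated vertices and may assume that $H$ is then connected, since otherwise the answer is no.

Use the construction of Theorem 1, but join $p_1$ to one fixed node $e_0\in E$ instead of to the nodes of $V$. Then $G_0$ arises from $H$ by subdividing every edge once and attaching a pendant path at $e_0$. It has all the stated properties.

Let $F$ be a feasible set. Exactly as before, the component $K$ of $p_m$ contains $P\cup E$, and $X=K\cap V$ has at most $k$ elements. Since $P$ is a pendant path, $K\setminus P=X\cup E$ induces a connected subgraph of $G_0$. This subgraph has at least two nodes, so each $e\in E$ has a neighbor in it, and hence an endpoint in $X$. A path in this subgraph between two nodes of $X$ alternates between $X$ and $E$, so it yields a path in $H$ whose vertices all lie in $X$. Thus $X$ is a connected vertex cover.

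Conversely, if $X$ is a connected vertex cover with $|X|\le k$, then $P\cup X\cup E$ induces a connected subgraph with at most $2m+k$ nodes. The edges of a spanning tree again form a feasible set. □

## 4 Conclusion

The strong NP-completeness of BSRCDP with binary amounts and a common deadline follows from VERTEX COVER by examining the component of one demand node. The same argument, started from connected vertex cover, applies to planar bipartite networks of maximum degree four.

In the constructed instances, every feasible solution puts all supplies and demands into one component, and the order of clearance plays no role. The problem is therefore hard even when there is no scheduling decision and no decision about which supplies serve which demands. Selecting the roads is enough.
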